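\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\wb}{\bar{\mathbf w}}
\newcommand{\wh}{\hat{\mathbf w}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Semi-Decentralized Federated Learning with D2D Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-decentralized federated learning, devices average their models with nearby peers and contact a server only occasionally. Lin, Hosseinalipour, Azam, Brinton, and Michelusi proved that their \emph{two timescale hybrid federated learning} ({\tt TT-HF}) scheme converges at rate $\mathcal O(1/t)$, with explicit constants, even when gradient diversity grows with the distance to the optimum. Their proof solves a coupled dynamic system. We give a short, self-contained proof of the same theorem from two scalar one-step inequalities and one induction. Each cluster is viewed as taking a perturbed gradient step on the global loss. That step is non-expansive, so the perturbations simply add, and the inequality that controls the loss also controls their size. The proof needs no additional hypothesis and recovers the original constants. It also yields smaller constants, free of the original factor whose exponent grows with the condition number.
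\end{abstract}

\begin{IEEEkeywords}
Semi-decentralized federated learning, device-to-device (D2D) consensus, gradient diversity, local SGD, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}
\noindent Much of the data used in machine learning (ML) originates on phones, vehicles, and sensors, and is costly or undesirable to collect in one place. Federated learning~\cite{mcmahan} leaves the data on these devices. They run stochastic gradient descent (SGD) locally, and a server averages their models from time to time. Averaging less often saves communication, but it lets models trained on different data drift apart. Controlling this drift is the main task of a convergence proof.

\subsection{Semi-Decentralized Learning at the Network Edge}
Lin \emph{et al.}~\cite{lin} introduced \emph{two timescale hybrid federated learning} ({\tt TT-HF}), in which clusters of devices run device-to-device (D2D) consensus and the server polls one device per cluster. Their main result~\cite[Theorem~2]{lin} bounds the expected optimality gap at time $t$ by $\nu/(t+\alpha)$ for an explicit $\nu$. The local losses need not be convex, and a cluster's gradient at $\w$ may differ from the global one by $\delta+\zeta\|\w-\w^*\|$, where $\w^*$ is the optimum.

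The term in $\zeta$ creates a feedback loop: the dispersion of the cluster models affects the optimization error, which in turn affects the dispersion. The proof in~\cite{lin} describes this loop by a two-dimensional linear recursion and diagonalizes it. The solution, expressed through six coefficients, is inserted into a third recursion. The resulting sums of products are then estimated by integrals and passed to a nested induction.

We show that the loop does not have to be solved. A crude bound on the past dispersion gives a sufficiently good bound on the present one, and the induction for the loss supplies that crude bound in one extra line.

\subsection{Related Work}
We know of no proof of the full theorem other than the one in~\cite{lin}. Its conference version~\cite{star} treats $\zeta=0$. A later analysis of hierarchical learning with delays~\cite{delay} allows $\zeta>0$, again through coupled dynamic systems, and assumes strongly convex local losses. Rodio \emph{et al.}~\cite{rodio} analyze semi-decentralized learning under other sampling rules, obtaining time-averaged guarantees for constant step sizes and uniformly bounded heterogeneity. Here we keep the hypotheses of~\cite{lin} and its bound on every iterate.

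Several of our ingredients come from the SGD literature. Tracking a virtual average of the local models is standard for local SGD~\cite{stich}, and adding up perturbations along non-expansive gradient steps is familiar from stability analysis~\cite{hardt}. The closest precedent for our dispersion estimate is due to Woodworth, Patel, and Srebro~\cite[Lemma~8]{woodworth}. They compare local steps with gradient steps on the global loss, in a setting without clusters and with $\zeta=0$. Controlling heterogeneity along the trajectory through the optimization error appears in~\cite{lin} itself and in recent work of Patel \emph{et al.}~\cite{patel}. Induction against $\nu/(t+\alpha)$ is classical~\cite[Theorem~4.7]{bottou}, and our Theorem~\ref{thm:step} is a form of~\cite[Theorem~1]{lin}, which we reprove. Our contribution is the way these ingredients are combined to close the feedback loop when $\zeta>0$.

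\subsection{Outline and Contributions}
\begin{itemize}
\item After describing {\tt TT-HF} (Sec.~\ref{sec:model}), we replace the coupled dynamic system by one additive inequality for the dispersion (Sec.~\ref{ssec:disp}).
\item We derive the one-step bound on the loss in a single computation, treating the server's sampling error as part of the gradient noise (Sec.~\ref{ssec:step}).
\item We deduce the main theorem of~\cite{lin} by one induction. The same argument gives constants that are quartic in the aggregation period, whatever the condition number (Sec.~\ref{ssec:rate}).
\end{itemize}
The appendices contain complete proofs. They use no result of~\cite{lin}, and quote only textbook inequalities.

\section{System Model and Learning Procedure}\label{sec:model}
\noindent We recall the setting of~\cite{lin}: the network (Sec.~\ref{ssec:net}), the learning task (Sec.~\ref{ssec:task}), and the algorithm (Sec.~\ref{ssec:alg}).

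\subsection{Network Model}\label{ssec:net}
There are $I$ devices, partitioned into clusters $\mathcal S_1,\dots,\mathcal S_N$. Cluster $c$ has size $s_c$ and weight $\varrho_c=s_c/I$. Its devices exchange models along the edges of an undirected graph, and every device can reach the server.

\subsection{Learning Task}\label{ssec:task}
Device $i$ has a differentiable loss $F_i:\mathbb R^M\to\mathbb R$. The cluster losses and the global loss are
\[
\hat F_c=\frac1{s_c}\sum_{i\in\mathcal S_c}F_i,
\qquad
F=\sum_{c=1}^N\varrho_c\hat F_c=\frac1I\sum_{i=1}^I F_i .
\]

\begin{assumption}\label{as:loss}
The global loss $F$ is $\mu$-strongly convex, and each $\nabla F_i$ is $\beta$-Lipschitz in the Euclidean norm, with $\beta>\mu>0$.
\end{assumption}

We write $\w^*$ for the minimizer of $F$.

\begin{definition}[Gradient Diversity]\label{def:div}
Fix $\delta\ge0$ and $\zeta\in[0,2\beta]$ such that
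\begin{equation}\label{eq:div}
\|\nabla\hat F_c(\w)-\nabla F(\w)\|\le\delta+\zeta\|\w-\w^*\|\qquad\text{for all }c\text{ and }\w,
\end{equation}
and put $\omega=\zeta/(2\beta)$.
\end{definition}

\subsection{The {\tt TT-HF} Procedure}\label{ssec:alg}
Fix aggregation times $0=t_0<t_1<\cdots$ and let $\tau_k=t_k-t_{k-1}$. We write $\w_i^{(t)}$ for the model of device $i$ at time $t$, \emph{after} any broadcast made at that time. All devices start from a given model $\wh^{(0)}$. The passage from $t$ to $t+1$ has three stages.

\textbf{Local SGD}: With step size $\eta_t>0$ and a fresh mini-batch, device $i$ computes
\[
\widetilde{\w}_i^{(t+1)}=\w_i^{(t)}-\eta_t\big(\nabla F_i(\w_i^{(t)})+\mathbf n_i^{(t)}\big),
\]
where $\mathbf n_i^{(t)}$ is the mini-batch noise.

\textbf{Consensus}: Cluster $c$ applies a consensus matrix $\mathbf V_c$ to these vectors some number of times, possibly zero. Device $i$ is left with a vector $\mathbf z_i^{(t+1)}$.

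\begin{assumption}\label{as:cons}
The matrix $\mathbf V_c$ is symmetric, its off-diagonal entries vanish outside the edges of the cluster's graph, $\mathbf V_c\mathbf 1=\mathbf 1$, and $\mathbf V_c-\mathbf 1\mathbf 1^\top/s_c$ has spectral radius less than one.
\end{assumption}

Since $\mathbf 1^\top\mathbf V_c=\mathbf 1^\top$, consensus preserves cluster averages. Thus, for $i\in\mathcal S_c$,
\begin{equation}\label{eq:cons}
\mathbf z_i^{(t+1)}=\frac1{s_c}\sum_{j\in\mathcal S_c}\widetilde{\w}_j^{(t+1)}+\mathbf e_i^{(t+1)},
\qquad
\sum_{j\in\mathcal S_c}\mathbf e_j^{(t+1)}=\mathbf 0,
\end{equation}
where $\mathbf e_i^{(t+1)}$ is called the \emph{consensus error}.

\textbf{Global aggregation}: A device $i_c$ is chosen uniformly from each $\mathcal S_c$, independently of the mini-batches and local models computed so far. The global model is
\begin{equation}\label{eq:global}
\wh^{(t+1)}=\sum_{c=1}^N\varrho_c\,\mathbf z_{i_c}^{(t+1)} .
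\end{equation}
If $t+1$ is an aggregation time, the server broadcasts this model and $\w_i^{(t+1)}=\wh^{(t+1)}$ for all $i$. Otherwise $\w_i^{(t+1)}=\mathbf z_i^{(t+1)}$, and \eqref{eq:global} serves only in the analysis.

\begin{remark}
As in~\cite{lin}, the devices $i_c$ may be drawn at the start of a training interval, since they have no effect until it ends. The graphs may change at any time. The partition may change at a broadcast, provided \eqref{eq:div} continues to hold. None of these variations affects the proofs.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
\noindent We bound the one-step change of the dispersion in Sec.~\ref{ssec:disp} and that of the loss in Sec.~\ref{ssec:step}. The two bounds are combined in Sec.~\ref{ssec:rate}.

\subsection{Definitions and Growth of the Model Dispersion}\label{ssec:disp}
The remaining hypotheses of~\cite{lin} limit the gradient noise and the consensus error.

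\begin{assumption}\label{as:noise}
Conditionally on the local models at time $t$, each $\mathbf n_i^{(t)}$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

\begin{condition}\label{cond}
For some $\phi>0$ and all $t\ge1$, we have $\E\big[\frac1I\sum_i\|\mathbf e_i^{(t)}\|^2\big]\le(\epsilon^{(t)})^2$ with $\epsilon^{(t)}=\eta_t\phi$.
\end{condition}

In~\cite{lin} this bound is imposed without the expectation, and is met by running enough consensus rounds. The weaker form is all we need.

\begin{definition}
Let $\wb_c^{(t)}=\frac1{s_c}\sum_{i\in\mathcal S_c}\w_i^{(t)}$ and $\wb^{(t)}=\sum_c\varrho_c\wb_c^{(t)}$. The \emph{model dispersion} and the \emph{optimality gap} are
\[
A^{(t)}=\E\sum_{c=1}^N\varrho_c\|\wb_c^{(t)}-\wb^{(t)}\|^2,
\qquad
\Delta^{(t)}=\E\big[F(\wh^{(t)})-F(\w^*)\big].
\]
\end{definition}

Assumptions~\ref{as:loss}--\ref{as:noise} and Condition~\ref{cond} are in force from now on. The dispersion vanishes at aggregation times, and between them it grows as follows.

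\begin{proposition}\label{prop:disp}
If $\eta_t\le\mu/\beta^2$, then
\begin{equation}\label{eq:disp}
\sqrt{A^{(t+1)}}\le\sqrt{A^{(t)}}+\eta_t\Big(\sigma+\phi+\delta+\zeta\sqrt{A^{(t)}+2\Delta^{(t)}/\mu}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:disp}.
\end{proof}

Exact gradient steps on $F$ would not increase the dispersion. The terms in parentheses measure how far the clusters depart from such steps, owing to SGD noise, imperfect consensus, and gradient diversity.

\subsection{One-Step Behavior of $\wh^{(t)}$}\label{ssec:step}
The next result shows how the dispersion enters the loss.

\begin{theorem}\label{thm:step}
If $\eta_{t+1}\le\eta_t\le1/\beta$, then
\begin{equation}\label{eq:step}
\Delta^{(t+1)}\le(1-\mu\eta_t)\Delta^{(t)}+P^{(t)},
\qquad
P^{(t)}\triangleq\frac{\beta^2\eta_t}{2}A^{(t)}+\frac{\beta\eta_t^2}{2}(\sigma^2+2\phi^2).
\end{equation}
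\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:step}.
\end{proof}

To obtain a rate we must show that the penalty $P^{(t)}$ is small. Any bound on $P^{(t)}$ is also a bound on $A^{(t)}$, which can then be used under the last square root in \eqref{eq:disp}. This observation takes the place of the coupled dynamic system.

\subsection{The $\mathcal O(1/t)$ Rate of $\wh^{(t)}$}\label{ssec:rate}
Part (a) below is the main theorem of~\cite{lin}. Part (b) records the stronger statement that our proof gives.

\begin{theorem}\label{thm:main}
Let $\eta_t=\gamma/(t+\alpha)$ with $\gamma>1/\mu$, and let $\tau$ be an integer with $\tau\ge\max_{1\le\ell\le k}\tau_\ell$. Define
\begin{align*}
\alpha_{\min}&=\gamma\beta\max\Big\{\frac{\mu}{4\beta}-1+\sqrt{\Big(1+\frac{\mu}{4\beta}\Big)^2+2\omega},\ \frac\beta\mu\Big\},\\
Z_1&=\frac{32\beta^2\gamma}{\mu}(\tau-1)\Big(1+\frac{\tau}{\alpha-1}\Big)^2\Big(1+\frac{\tau-1}{\alpha-1}\Big)^{6\beta\gamma},\\
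Z_2&=\frac{\sigma^2+2\phi^2}{2\beta}+50\gamma(\tau-1)\Big(1+\frac{\tau-2}{\alpha+1}\Big)\Big(1+\frac{\tau-1}{\alpha-1}\Big)^{6\beta\gamma}(\sigma^2+\phi^2+\delta^2),\\
\omega_{\max}&=\frac1{\beta\gamma}\sqrt{\frac{\alpha}{Z_1}}\sqrt{\mu\gamma-1+\frac1{1+\alpha}},\\
\nu&=\max\Big\{\frac{\beta^2\gamma^2Z_2}{\mu\gamma-1},\ \frac{\alpha Z_2/Z_1}{\omega_{\max}^2-\omega^2},\ \alpha\big[F(\wh^{(0)})-F(\w^*)\big]\Big\}.
\end{align*}
(If $Z_1=0$, which requires $\tau=1$, take $\omega_{\max}=\infty$ and omit the middle entry of $\nu$.)

\emph{(a)} If $\alpha\ge\alpha_{\min}$ and $\omega<\omega_{\max}$, then
\begin{equation}\label{eq:rate}
\E\big[F(\wh^{(t)})-F(\w^*)\big]\le\frac{\nu}{t+\alpha}
\end{equation}
for $0\le t\le t_k$. In particular, \eqref{eq:rate} holds for all $t$ when $\tau$ bounds every interval length.

\emph{(b)} The same holds with $\alpha_{\min}$ replaced by $\gamma\beta^2/\mu$, and with $Z_1,Z_2$ replaced, in both $\omega_{\max}$ and $\nu$, by any numbers satisfying
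\begin{equation}\label{eq:Z}
Z_1\ge\frac{32\beta^2}{\mu}\,C,
\qquad
Z_2\ge\frac{\sigma^2+2\phi^2}{2\beta}+2C(\sigma^2+\phi^2+\delta^2),
\end{equation}
where $C=\eta_0(\tau-1)^2q^2$ and $q=1+(\tau-1)/\alpha$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The constants in (a) contain a power with exponent $6\beta\gamma$, which exceeds six times the condition number $\beta/\mu$. Taking equality in \eqref{eq:Z} removes this power and leaves polynomials of degree four in $\tau$. It also admits more gradient diversity: for fixed $\tau\ge2$ and $\gamma$, the threshold $\omega_{\max}$ then grows like $\alpha$, whereas in (a) it grows like $\sqrt\alpha$.

\section{Conclusion and Future Directions}
\noindent We proved the convergence theorem for {\tt TT-HF} under its original hypotheses, with its original constants and with smaller ones. The proof adds up the perturbations of a non-expansive step and uses a single estimate to control both the loss and the dispersion. It would be interesting to know whether this argument can also replace the coupled dynamic systems in the analysis of delayed aggregation~\cite{delay}, where synchronization need not reset the dispersion to zero.

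\appendices

\section*{Preliminaries and Notation for the Proofs}
We use the following standard inequalities for a $\mu$-strongly convex function with $\beta$-Lipschitz gradient~\cite[Sec.~2.1]{nesterov}. For all $\mathbf u$ and $\mathbf v$,
\begin{gather}
F(\mathbf u+\mathbf v)\le F(\mathbf u)+\nabla F(\mathbf u)^\top\mathbf v+\tfrac\beta2\|\mathbf v\|^2,\label{eq:smooth}\\
(\nabla F(\mathbf u)-\nabla F(\mathbf v))^\top(\mathbf u-\mathbf v)\ge\mu\|\mathbf u-\mathbf v\|^2,\label{eq:mono}\\
\tfrac\mu2\|\mathbf u-\w^*\|^2\le F(\mathbf u)-F(\w^*)\le\tfrac1{2\mu}\|\nabla F(\mathbf u)\|^2.\label{eq:sc}
\end{gather}

For random vectors $\mathbf y_i$ indexed by the devices, write $\nrm{\mathbf y_i}=\big(\E\frac1I\sum_i\|\mathbf y_i\|^2\big)^{1/2}$. Inside this $L^2$ norm, $c$ denotes the cluster of device $i$, so that $A^{(t)}=\nrm{\wb_c^{(t)}-\wb^{(t)}}^2$. By Jensen's inequality, averaging within clusters does not increase the norm. All iterates are square-integrable, since the gradients are Lipschitz and the noise has finite variance.

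Deviations from an average sum to zero. Expanding the squares therefore gives, for any random vector $\mathbf v$ common to all devices,
\begin{align}
\nrm{\wb_c^{(t)}-\mathbf v}^2&=A^{(t)}+\E\|\wb^{(t)}-\mathbf v\|^2,\label{eq:var}\\
\nrm{\w_i^{(t)}-\wb^{(t)}}^2&=A^{(t)}+\nrm{\w_i^{(t)}-\wb_c^{(t)}}^2.\label{eq:var2}
\end{align}
We also have
\begin{equation}\label{eq:basic}
\nrm{\w_i^{(t)}-\wb_c^{(t)}}\le\eta_t\phi,
\qquad
\E\big[F(\wb^{(t)})-F(\w^*)\big]\le\Delta^{(t)}.
\end{equation}
At aggregation times both bounds are immediate, because all local models equal $\wh^{(t)}$. At other times the first is Condition~\ref{cond}. The second is then Jensen's inequality, because $\wb^{(t)}$ is the mean of $\wh^{(t)}$ over the choice of the devices $i_c$.

\section{Proof of Proposition~\ref{prop:disp}}\label{app:disp}
\begin{proof}
We may assume that $t+1$ is not an aggregation time, since otherwise $A^{(t+1)}=0$. We omit the superscript $(t)$ on vectors. The map $G(\mathbf u)=\mathbf u-\eta_t\nabla F(\mathbf u)$ is non-expansive: by \eqref{eq:mono} and $\eta_t\le\mu/\beta^2$,
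\[
\|G(\mathbf u)-G(\mathbf v)\|^2\le(1-2\mu\eta_t+\beta^2\eta_t^2)\|\mathbf u-\mathbf v\|^2\le\|\mathbf u-\mathbf v\|^2 .
\]
By \eqref{eq:cons}, $\wb_c^{(t+1)}=G(\wb_c)-\eta_t\mathbf d_c$, where
\[
\mathbf d_c=\frac1{s_c}\sum_{i\in\mathcal S_c}\big[\mathbf n_i+\nabla F_i(\w_i)-\nabla F_i(\wb_c)\big]+\big[\nabla\hat F_c(\wb_c)-\nabla F(\wb_c)\big].
\]
Applying \eqref{eq:var} at time $t+1$ with $\mathbf v=G(\wb)$, we get
\[
\sqrt{A^{(t+1)}}\le\nrm{G(\wb_c)-G(\wb)-\eta_t\mathbf d_c}\le\sqrt{A^{(t)}}+\eta_t\nrm{\mathbf d_c}.
\]
Assumptions~\ref{as:loss} and~\ref{as:noise}, together with \eqref{eq:basic} and \eqref{eq:div}, give
\[
\nrm{\mathbf d_c}\le\sigma+\beta\eta_t\phi+\delta+\zeta\nrm{\wb_c-\w^*}.
\]
Finally $\beta\eta_t\le1$, and $\nrm{\wb_c-\w^*}^2\le A^{(t)}+2\Delta^{(t)}/\mu$ by \eqref{eq:var}, \eqref{eq:sc}, and \eqref{eq:basic}.
\end{proof}

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}
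\begin{proof}
We again omit the superscript $(t)$ on vectors. By \eqref{eq:cons} and \eqref{eq:global}, $\wh^{(t+1)}=\wb-\eta_t\mathbf g+\boldsymbol\xi$, where
\[
\mathbf g=\frac1I\sum_i\nabla F_i(\w_i),
\qquad
\boldsymbol\xi=\sum_c\varrho_c\mathbf e_{i_c}^{(t+1)}-\frac{\eta_t}{I}\sum_i\mathbf n_i .
\]
The first sum in $\boldsymbol\xi$ has mean zero over the choice of the $i_c$, by \eqref{eq:cons}, and so is orthogonal in $L^2$ to the second. Hence $\boldsymbol\xi$ has mean zero given the local models at time $t$, and Jensen's inequality gives
\[
\E\|\boldsymbol\xi\|^2\le\nrm{\mathbf e_i^{(t+1)}}^2+\eta_t^2\nrm{\mathbf n_i}^2\le\eta_t^2(\phi^2+\sigma^2).
\]
By \eqref{eq:smooth} and $\beta\eta_t\le1$,
\begin{align*}
\E F(\wh^{(t+1)})
&\le\E\Big[F(\wb)-\eta_t\nabla F(\wb)^\top\mathbf g+\frac{\eta_t}2\|\mathbf g\|^2\Big]+\frac{\beta\eta_t^2}2(\sigma^2+\phi^2)\\
&=\E\Big[F(\wb)-\frac{\eta_t}2\|\nabla F(\wb)\|^2\Big]+\frac{\eta_t}2\E\|\mathbf g-\nabla F(\wb)\|^2+\frac{\beta\eta_t^2}2(\sigma^2+\phi^2).
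\end{align*}
The first term is at most $F(\w^*)+(1-\mu\eta_t)\Delta^{(t)}$, by \eqref{eq:sc}, \eqref{eq:basic}, and $\mu\eta_t\le1$. For the second, Jensen's inequality, smoothness, \eqref{eq:var2}, and \eqref{eq:basic} give
\[
\E\|\mathbf g-\nabla F(\wb)\|^2\le\beta^2\nrm{\w_i-\wb}^2\le\beta^2\big(A^{(t)}+\eta_t^2\phi^2\big)\le\beta^2A^{(t)}+\beta\eta_t\phi^2 .
\]
Adding the three terms yields \eqref{eq:step}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
In both parts $\alpha\ge\gamma\beta^2/\mu>\beta\gamma>1$. Hence $\eta_t\le\mu/\beta^2<1/\beta$, so Proposition~\ref{prop:disp} and Theorem~\ref{thm:step} apply at every step. Moreover,
\[
C\le\gamma(\tau-1)q^3\le\gamma(\tau-1)\Big(1+\frac{\tau-1}{\alpha-1}\Big)^{6\beta\gamma},
\]
so the constants of (a) satisfy \eqref{eq:Z}: for $\tau\ge2$ their remaining factors are at least one, and for $\tau=1$ equality holds. It therefore suffices to prove (b). Put $b_t=\nu/(t+\alpha)$.

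\textbf{(Part I) Rewriting the definition of $\nu$}: The first two entries of the maximum say that
\[
\beta^2\gamma^2Z_2\le(\mu\gamma-1)\nu,
\qquad
\beta^2\gamma^2(Z_2+Z_1\omega^2b_0)\le\Big(\mu\gamma-1+\frac1{1+\alpha}\Big)\nu .
\]
(If $Z_1=0$, the second inequality follows from the first.) Average them with weights $1-\theta$ and $\theta=\alpha/(t+\alpha)$, and divide by $(t+\alpha)^2$. Since $\theta b_0=b_t$ and $\theta/(1+\alpha)\le1/(t+\alpha+1)$, we obtain
\begin{equation}\label{eq:budget}
\beta^2\eta_t^2(Z_2+Z_1\omega^2b_t)
\le\Big(\mu\gamma-1+\frac1{t+\alpha+1}\Big)\frac{\nu}{(t+\alpha)^2}
=\mu\eta_tb_t-(b_t-b_{t+1}).
\end{equation}

\textbf{(Part II) The induction}: We show for $t=0,\dots,t_k$ that
\begin{equation}\label{eq:ind}
\Delta^{(j)}\le b_j\quad(0\le j\le t),
\qquad
A^{(j)}\le\frac{2b_j}{\mu}\quad(0\le j<t).
\end{equation}
The case $t=0$ holds by the third entry of $\nu$. Assume \eqref{eq:ind} for some $t<t_k$, and let $r\le t$ be the latest aggregation time. Then $A^{(r)}=0$ and $t-r\le\tau-1$, so that $\eta_r\le q\eta_t$ and $b_r\le qb_t$.

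For $r\le j<t$, \eqref{eq:ind} gives $A^{(j)}+2\Delta^{(j)}/\mu\le4b_r/\mu$. Summing \eqref{eq:disp} over these $j$, with $\zeta=2\beta\omega$, and squaring yields
\[
A^{(t)}\le(\tau-1)^2\eta_r^2\Big(\sigma+\phi+\delta+4\beta\omega\sqrt{b_r/\mu}\Big)^2
\le4C\eta_t\Big(\sigma^2+\phi^2+\delta^2+\frac{16\beta^2\omega^2}{\mu}b_t\Big).
\]
The last step uses the Cauchy--Schwarz inequality, $\eta_r^2\le\eta_0q\eta_t$, $b_r\le qb_t$, and $q\ge1$. Inserting this bound into the definition of $P^{(t)}$, and using \eqref{eq:Z} and then \eqref{eq:budget}, we find
\begin{equation}\label{eq:key}
P^{(t)}\le\beta^2\eta_t^2(Z_2+Z_1\omega^2b_t)\le\mu\eta_tb_t-(b_t-b_{t+1}).
\end{equation}
This one inequality extends both halves of \eqref{eq:ind}. By \eqref{eq:step},
\[
\Delta^{(t+1)}\le(1-\mu\eta_t)b_t+P^{(t)}\le b_{t+1},
\qquad
A^{(t)}\le\frac{2P^{(t)}}{\beta^2\eta_t}\le\frac{2\mu b_t}{\beta^2}\le\frac{2b_t}{\mu}.
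\]
Thus \eqref{eq:ind} holds for $t+1$, and \eqref{eq:rate} follows.
\end{proof}

\end{document}
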